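# Sharp Bounds on Error Detection by Minimum Variance Test Chains in Markovian Usage Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gutjahr shifted the transition probabilities of a Markov usage model so as to minimize the expected variance of an unreliability estimator. He conjectured that a test case from the resulting chain detects an error with probability at least $\Phi_P$, the detection probability of operational testing. We prove the conjecture and determine how far it can be strengthened. Suppose that only test cases executing certain error-prone operations can fail, each with prior probability at least $f>0$. In a model with $n$ states, the optimal chain then executes such an operation with probability at least $1/n$, and also at least $1/(2+2\log(1/\Phi_P))$. For fixed $f$ and $\Phi_P\to0$, the second bound improves to $(1-o(1))/\log(1/\Phi_P)$, uniformly in $n$. Examples show that this bound and the bound $1/n$ are best possible, including their constants. The logarithmic order persists if the other operations may also fail, provided that their contribution to $\Phi_P$ is sufficiently small.

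**Keywords:** Software usage models, Markov chains, importance sampling, error detection, relative entropy, hitting probabilities.

## 1 Introduction

In statistical software testing, the use of a program is often described by an absorbing Markov chain. Its arcs are the program operations, and its trajectories are the test cases ([12], [13]). Sampling from this *operational* chain $P$ spends little effort on rare operations, even if they are suspected to be faulty. Gutjahr [7] proposed to sample from another chain $T$ on the same graph, and to weight each test result by the likelihood ratio of the whole trajectory. He showed that minimizing the expected variance of this estimator is a convex problem. We denote its solution by $T_{opt}$.

A tester also wants to find errors. Let $\Phi_T$ be the prior probability that a test case drawn from $T$ fails. When the variance is minimized over *all* distributions on trajectories, the solution is explicit, and its detection probability is at least $\Phi_P$ ([7], Proposition 2.2). The Markovian solution has no explicit form, and $\Phi_{T_{opt}}\ge\Phi_P$ is left as a conjecture in Remark 3 of [7].

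The method was developed further in [8]. The choice of a shifted transition matrix has also been studied in the simulation literature (see [2], and the survey [11]). Awad, Glynn and Rubinstein [3] construct Markovian changes of measure with zero variance for suitably chosen estimators, and bound the error of approximations to them. These results concern the accuracy of estimation. We know of no earlier lower bound on $\Phi_{T_{opt}}$.

The conjecture turns out to follow from the Cauchy–Schwarz inequality. Our main subject is how much more is true. Let $C$ be the set of arcs with a positive prior failure probability, let $f$ be the smallest of these probabilities, and put $\ell:=\log(1/\Phi_P)$. The unrestricted optimum activates an arc of $C$ in every test case. The Markovian optimum need not do so, because the transition probabilities that lead to $C$ may also have to lead back to termination. For the probability $T_{opt}[C]$ that it activates $C$, we show the following.

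- In every model with $n$ states, $T_{opt}[C]\ge1/n$. For no $n\ge2$ can this be improved.
- In every model, $T_{opt}[C]\ge1/(2+2\ell)$.
- For fixed $f$ and $\ell\to\infty$, one has $T_{opt}[C]\ge(1-o(1))/\ell$. The constant $1$ cannot be improved.

Since $\Phi_{T_{opt}}\ge f\,T_{opt}[C]$, variance minimization raises the detection probability, for fixed $f$, from $e^{-\ell}$ to at least $(1-o(1))f/\ell$. In the worst case it achieves no more than this. As a numerical illustration, if $\Phi_P=10^{-9}$, then on average at least one test case in 44 activates $C$, whatever the size and structure of the model.

Section 2 characterizes $T_{opt}$ and proves the conjecture. Section 3 derives the two non-asymptotic bounds. Section 4 contains the main result, the bound with the sharp constant, and section 5 constructs the matching examples. Section 6 extends the bounds to models in which every operation may fail.

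## 2 The minimum variance test chain

The usage model has states $1,\dots,n$, where $1$ is the initial state and $n$ is absorbing. Every state lies on a path from $1$ to $n$. A *trajectory* is a path from $1$ up to its first arrival in $n$. The letter $e$ always denotes an arc $(i,j)$ with $i\ne n$, and $\sum_{e\mid i}$ is a sum over the arcs leaving $i$. The operational probabilities $p(e)$ and the test probabilities $t(e)$ are extended to paths by multiplication. The rows of the two matrices are $p_i$ and $t_i$. For a distribution $\nu$ of trajectories and a set $F$ of arcs, $\nu[F]$ is the probability of activating at least one arc of $F$. Logarithms are natural.

Let $c(x)$ be the prior probability that trajectory $x$ fails. We use only the following property.

**Assumption.** There are a nonempty set $C$ of arcs and a number $f>0$ such that $f\le c(x)\le1$ if $x$ activates an arc of $C$, and $c(x)=0$ otherwise.

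Trajectories of the first kind are called *critical*. Both failure models of [7] satisfy the assumption. In these models every arc has a failure probability $f(e)$, and $c(x)=1-\prod(1-f(e))$. The product runs over the steps of $x$ in model (A), and over the distinct arcs of $x$ in model (B). One takes $C=\{e:f(e)>0\}$ and $f=\min_{e\in C}f(e)$.

By [7], minimizing the expected variance amounts to minimizing the first of the two sums

$$G(T):=\sum_x\frac{p(x)^2}{t(x)}\,c(x),\qquad \Phi_T:=\sum_x t(x)\,c(x).$$

The second sum is the detection probability. Both run over the critical trajectories.

We delete all arcs and states that lie on no critical trajectory. Let $\mathcal T$ be the set of stochastic matrices that are positive exactly on the remaining arcs. If nothing is deleted, this is the feasible set of [7]. Otherwise the problem as posed in [7] has no solution: some deleted arc leaves a remaining state, and moving probability away from that arc lowers $G$. Our convention therefore covers every case in which that problem has a solution.

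For $T\in\mathcal T$ with $G(T)<\infty$, define

$$k(e):=\frac{p(e)^2}{t(e)},\qquad \mu(x):=\frac{k(x)\,c(x)}{G(T)}.$$

Thus $\mu(x)$ is the share of trajectory $x$ in $G(T)$, and $\mu[C]=1$. Let $m(e)$ be the expected number of activations of $e$ under $\mu$, and let $m(i):=\sum_{e\mid i}m(e)$.

The following optimality condition is of the type familiar from the variance minimization and cross-entropy methods [10]. Its last assertion is a standard fact about occupation measures (cf. [1]).

**Proposition 2.1.** The function $G$ has a unique minimizer $T_{opt}$ in $\mathcal T$, and $G(T_{opt})\le\Phi_P$. A matrix $T\in\mathcal T$ with $G(T)<\infty$ is this minimizer if and only if

$$m(e)=m(i)\,t(e)\qquad\text{for all arcs }e=(i,j).\tag{1}$$

In that case, $m(e)$ is also the expected number of activations of $e$ under $T$.

*Proof.* Normalizing the rows of $P$ on the remaining arcs gives a matrix with $t\ge p$, for which $G\le\Phi_P$. The function $G$ is lower semicontinuous and tends to infinity when some $t(e)\to0$. Hence a minimizer exists. As observed in [7], each term of $G$ is log-convex. It is strictly convex in the variables that occur in it, and every variable occurs in some term. So the minimizer is unique.

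Next, $G(T)$ is finite if and only if the matrix $k$ on the transient states has spectral radius below $1$. Sufficiency is clear. For necessity, insert closed walks at a state $i$ into a fixed critical trajectory through $i$. The resulting trajectories are critical, so the closed walks at $i$ have finite total $k$-weight. This holds for every $i$, which gives the claim.

Consequently, $\{G<\infty\}$ is open. On this set, the length of a $\mu$-trajectory has an exponential tail, and termwise differentiation gives $\partial G/\partial t(e)=-G\,m(e)/t(e)$. Stationarity under the row constraints is thus equivalent to (1). By convexity it is also equivalent to optimality.

Finally, (1) implies $m(j)=1_{\{j=1\}}+\sum_i m(i)t(i,j)$ for transient $j$. The unique solution of this system is the vector of expected visit counts under $T$. □

From now on, $T$ denotes $T_{opt}$, and $G,k,\mu,m$ refer to this matrix. The first consequence is the conjecture of [7].

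**Proposition 2.2.** $\Phi_T\ge\Phi_P^2/G\ge\Phi_P$.

*Proof.* The Cauchy–Schwarz inequality gives $(\sum pc)^2\le(\sum p^2c/t)(\sum tc)$, and $G\le\Phi_P$ by Proposition 2.1. □

Write $D(\cdot\Vert\cdot)$ for relative entropy, and set

$$\ell:=\log\frac1{\Phi_P},\qquad I:=D(\mu\Vert T),\qquad J:=\sum_i m(i)\,D(t_i\Vert p_i).$$

Both $I$ and $J$ are nonnegative. By (1), $J=E_\mu\log(t(x)/p(x))$.

**Proposition 2.3.** $D(\mu\Vert P)=I+J$ and $I+2J\le2\ell$.

*Proof.* The first statement is immediate. Taking $\mu$-expectations in

$$\log(\mu/t)+2\log(t/p)=\log c-\log G$$

gives $I+2J\le-\log G$. Since $\Phi_T\le1$, Proposition 2.2 yields $G\ge\Phi_P^2$. □

We shall need to split relative entropy among states. A *classification* assigns each step of a trajectory to one of finitely many classes, in such a way that the class of a step depends only on the preceding steps. Let $m_a(e)$ and $m_a(i)$ be the parts of $m(e)$ and $m(i)$ that come from steps of class $a$, and put

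$$g_a(e):=\frac{m_a(e)}{m(e)},\qquad g_a(i):=\frac{m_a(i)}{m(i)}=\sum_{e\mid i}t(e)g_a(e).$$

For a probability vector $q$ on the arcs leaving $i$, put

$$D_a(i;q):=\sum_{e\mid i}m_a(e)\log\frac{m_a(e)}{m_a(i)\,q(e)}\ \ge0,$$

where terms with $m_a(e)=0$ are omitted.

Suppose that a distribution $\nu$ generates trajectories step by step. Suppose also that, for certain pairs $(a,i)$, it draws every class-$a$ step leaving $i$ from a fixed vector $q_{a,i}$. The chain rule and the log-sum inequality [4] then give, with summation over these pairs,

$$\sum D_a(i;q_{a,i})\le D(\mu\Vert\nu).\tag{2}$$

For $\nu=T$, this reads

$$\sum_i I_i\le I,\qquad\text{where}\quad I_i:=\sum_aD_a(i;t_i)=\sum_{e\mid i}m(e)\sum_a g_a(e)\log\frac{g_a(e)}{g_a(i)}.\tag{3}$$

## 3 Lower bounds on activation probabilities

By Proposition 2.1, $T$ and $\mu$ activate each arc equally often on average. It remains to rule out that $T$ concentrates these activations in a few exceptional test cases. The arguments of this section adapt the Nash-Williams inequality and Thomson's principle for electrical networks [9]. For capacity estimates without reversibility, see [6].

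Fix any set $F$ of arcs. Let $h(i)$ be the probability that $T$, started in $i$, activates $F$. Then $h(n)=0$, and we write $\Psi:=h(1)=T[F]$. For $e=(i,j)$, set

$$h(e):=\begin{cases}1,&e\in F,\\ h(j),&e\notin F,\end{cases}\qquad\qquad \Delta(e):=h(e)-h(i).$$

Since $h(i)=\sum_{e\mid i}t(e)h(e)$, condition (1) yields

$$\sum_{e\mid i}m(e)\Delta(e)=0\qquad\text{for every }i.\tag{4}$$

Along any trajectory, the differences $h(j)-h(i)$ add up to $-\Psi$. Taking expectations and using (4), we get

$$\sum_{e\in F}m(e)\,(1-h(j))=\Psi.\tag{5}$$

The same argument, applied to $h^2$, gives

$$\sum_em(e)\Delta(e)^2=\sum_em(e)\big(h(e)^2-h(i)^2\big)=-\Psi^2+\sum_{e\in F}m(e)\big(1-h(j)^2\big).$$

Together with (5), this proves

$$\Psi^2+\sum_em(e)\Delta(e)^2+\sum_{e\in F}m(e)\,(1-h(j))^2=2\Psi.\tag{6}$$

**Proposition 3.1.** For every set $F$ of arcs, $T[F]\ge\mu[F]/n$.

*Proof.* To a trajectory with states $x_0,\dots,x_K$ and arcs $e_1,\dots,e_K$, assign the sequence

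$$0,\ h(x_0),\ h(e_1),\ h(x_1),\ \dots,\ h(e_K),\ h(x_K)=0.$$

The left side of (6) is the $\mu$-expectation of the sum of its squared increments.

The values of $h$ on the transient states cut $[0,1]$ into at most $n$ intervals. Their squared lengths add up to at least $1/n$. The square of an increment is at least the sum of the squared lengths of the intervals that it crosses. If the trajectory activates $F$, the sequence goes from $0$ to $1$ and back, so it crosses each interval at least twice. Hence $2\Psi\ge2\mu[F]/n$. □

**Proposition 3.2.** If $\mu[F]>0$, then

$$T[F]\ge\frac{\mu[F]^2}{2\mu[F]+I}.$$

*Proof.* Put a step into class $0$ if no earlier step has activated $F$, and into class $1$ otherwise. The sum of $\Delta$ over the steps of class $0$ is $1-\Psi$ if the trajectory activates $F$, and $-\Psi$ if it does not. With (4), this gives

$$\mu[F]-\Psi=\sum_em_0(e)\Delta(e)=\sum_em(e)\big(g_0(e)-g_0(i)\big)\Delta(e).$$

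By Pinsker's inequality and (3), $\sum_e m(e)(g_0(e)-g_0(i))^2\le I/2$. By (6), $\sum_e m(e)\Delta(e)^2\le2\Psi$. Therefore $(\mu[F]-\Psi)^2\le I\Psi$, and so $\mu[F]^2\le(2\mu[F]+I)\Psi$. □

Taking $F=C$ and using Proposition 2.3, we obtain:

**Corollary.** In every usage model satisfying the Assumption,

$$T_{opt}[C]\ge\max\left\{\frac1n,\ \frac1{2+2\ell}\right\},\qquad\Phi_{T_{opt}}\ge f\cdot T_{opt}[C].$$

## 4 The sharp constant

The Corollary bounds $I$ by $2\ell$ and discards the term $2J$ in Proposition 2.3. We recover a factor of two by showing that $2J$ controls the activation probability as effectively as $I$ does.

The first tool is an inequality at a single state. For a classification with classes $0,1,2$, set

$$d:=g_0-g_1,\qquad X_i:=\sum_{e\mid i}m(e)\,\big(d(e)-d(i)\big)^2.$$

**Proposition 4.1.** Let $\varepsilon>0$, and let $q^0,q^1$ be positive probability vectors on the arcs leaving $i$. Then

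$$X_i\le\Big(1+\frac\varepsilon2\Big)\left\{I_i+\sum_{a=0}^1\Big[\tfrac12\,m(i)D(t_i\Vert q^a)+\tfrac1\varepsilon\,D_a(i;q^a)\Big]\right\}.\tag{7}$$

If $m_0(i)=0$ or $m_1(i)=0$, then $X_i\le I_i/2$.

*Proof.* In the situation of the last statement, at most two classes occur at $i$, and the claim is Pinsker's inequality.

For (7), note that the expression in square brackets equals

$$\sum_{e\mid i}m(e)\left[\Big(\frac12+\frac{g_a(e)}\varepsilon\Big)\log\frac{t(e)}{q^a(e)}+\frac{g_a(e)}\varepsilon\log\frac{g_a(e)}{g_a(i)}\right].$$

It is smallest when $q^a(e)$ is proportional to $t(e)\,(1/2+g_a(e)/\varepsilon)$. The minimum is $\sum_{e\mid i}m(e)[\theta(g_a(e))-\theta(g_a(i))]$, where

$$\theta(y):=\frac y\varepsilon\log y-\Big(\frac12+\frac y\varepsilon\Big)\log\Big(\frac12+\frac y\varepsilon\Big),\qquad\theta''(y)=\frac1{y(2y+\varepsilon)}.$$

Thus the expression in braces in (7) is at least $\sum_{e\mid i}m(e)[\Theta(g(e))-\Theta(g(i))]$, where

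$$\Theta(g):=\sum_{a=0}^2g_a\log g_a+\theta(g_0)+\theta(g_1)$$

on the probability simplex.

At an interior point $g$, write $s=g_0+g_1$ and $d=g_0-g_1$. The second derivative of $\Theta$ in a direction $v$ with $v_0+v_1+v_2=0$ is

$$\sum_{a=0}^2\frac{v_a^2}{g_a}+\sum_{a=0}^1\frac{v_a^2}{g_a(2g_a+\varepsilon)}\ \ge\ \frac{(v_0-v_1)^2}{s-d^2}+\frac{(v_0-v_1)^2}{s^2+d^2+\varepsilon s}\ \ge\ \frac{4(v_0-v_1)^2}{2+\varepsilon}.$$

The first inequality applies Cauchy–Schwarz to each sum. For the first sum, one uses $v_0-v_1=(1-d)v_0+(-1-d)v_1-dv_2$. The second inequality holds because the two denominators add up to at most $2+\varepsilon$.

Hence $\Theta-2d^2/(2+\varepsilon)$ is convex, and by continuity it is convex on the closed simplex. Since $g(i)=\sum_{e\mid i}t(e)g(e)$, Jensen's inequality gives (7). □

**Proposition 4.2.** There is an absolute constant $A$ such that every usage model satisfying the Assumption with $\ell>0$ and $f\ge\exp(-\ell^{1/3})$ has

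$$T_{opt}[C]\ \ge\ \frac{1-A\,\ell^{-1/3}}{\ell}.$$

*Proof.* We use the notation of section 3 with $F=C$. By enlarging $A$, we may assume that $\ell$ exceeds a large absolute constant. We may also assume $\Psi\le1/\ell$. Set

$$\varepsilon:=\ell^{-1/3},\qquad B:=\ell^{4/3}.$$

All constants implied by $O(\cdot)$ are absolute.

Let $V_1(i)$ be the total $k$-weight of the paths from $i$ to $n$. Let $V_0(i)\le V_1(i)$ be the weight of those paths that activate $C$. Both are finite by the proof of Proposition 2.1. We have $V_1(n)=1$, $V_0(n)=0$ and $V_0(1)\le G/f$.

Split a critical trajectory into its *outward part*, which ends with the first step in $C$, and the remaining *return part*. Classify the steps as follows.

- Steps of the outward part have class $0$, until that part is about to leave a state with $V_0<e^{-B}$.
- Steps of the return part have class $1$, until that part is about to leave a state with $V_1>e^B$.
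- If a part is interrupted in this way, its remaining steps have class $2$.

Let $\pi_0$ and $\pi_1$ be the $\mu$-probabilities that the outward part and the return part are interrupted. Put

$$X:=\sum_{i:\,h(i)\ge\varepsilon}X_i.$$

We shall prove $2\Psi X\ge4-O(\varepsilon)$ and $X\le2\ell\,(1+O(\varepsilon))$. Together these give the assertion.

*Step 1: Interruptions are rare.* Let $y$ be an initial segment of positive $\mu$-probability. Its continuation $z$ has the conditional distribution $\mu_y(z)=k(z)c(yz)/\Gamma(y)$, where $\Gamma(y)$ is the normalizing constant. Since $k/\mu_y=(\mu_y/t)(p/\mu_y)^2$, we have

$$\log\Gamma(y)=E_{\mu_y}\log c+D(\mu_y\Vert T)-2D(\mu_y\Vert P).$$

Here $T$ and $P$ are started at the end of $y$.

At an interruption of the outward part, $\Gamma(y)<e^{-B}$, so $2D(\mu_y\Vert P)\ge B+\log f$. At an interruption of the return part, $\Gamma(y)>fe^B$, so $D(\mu_y\Vert T)\ge B+\log f$. The chain rule and Proposition 2.3 give

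$$(B+\log f)(\pi_0+\pi_1)\le2(I+J)+I\le6\ell.$$

Hence $\pi_0+\pi_1=O(\varepsilon)$.

*Step 2: The lower bound on $\Psi X$.* Define $\varphi$ on $[0,1]$ by $\varphi(0)=0$ and the following derivative: $\varphi'=0$ on $[0,\varepsilon]$, $\varphi'=1$ on $[2\varepsilon,1]$, and $\varphi'$ is linear in between. Then $\varphi(1)=1-3\varepsilon/2$. Write $\Delta_\varphi(e):=\varphi(h(e))-\varphi(h(i))$.

The sum of $\Delta_\varphi$ over class $0$ telescopes, starting from $\varphi(\Psi)=0$. It is nonnegative, and it equals $\varphi(1)$ if the outward part is not interrupted.

Let the outward part end with step $\tau$, and let class $1$ consist of the steps $\tau+1,\dots,\sigma$ (with $\sigma=\tau$ if there are none). Then

$$-\sum_{l=\tau+1}^\sigma\Delta_\varphi(e_l)=\varphi(1)-\varphi(h(x_\sigma))-\sum_{l=\tau}^\sigma\big[\varphi(h(e_l))-\varphi(h(x_l))\big].$$

The term $\varphi(h(x_\sigma))$ is at most $\varphi(1)$, and it vanishes if the return part is not interrupted. Since $0\le\varphi'\le1$, the last sum has expectation at most $\Psi$, by (5). Therefore

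$$\sum_e\big(m_0(e)-m_1(e)\big)\Delta_\varphi(e)\ \ge\ \varphi(1)(2-\pi_0-\pi_1)-\Psi\ \ge\ 2-O(\varepsilon).$$

Now $|\Delta_\varphi(e)-\varphi'(h(i))\Delta(e)|\le\Delta(e)^2/(2\varepsilon)$. By (6), replacing $\Delta_\varphi(e)$ with $\varphi'(h(i))\Delta(e)$ changes the left side by at most $\Psi/\varepsilon\le\varepsilon^2$. Using (4), and then Cauchy–Schwarz and (6), we obtain

$$2-O(\varepsilon)\le\sum_i\varphi'(h(i))\sum_{e\mid i}m(e)\big(d(e)-d(i)\big)\Delta(e)\le\sqrt{2\Psi X}.\tag{8}$$

*Step 3: Comparison matrices.* We prepare to apply (7) on the set of states

$$S:=\{i:\ h(i)\ge\varepsilon,\ \ V_0(i)\ge e^{-B},\ \ V_1(i)\le e^B\}.$$

For $0\le\kappa\le1$, let $U_\kappa:=(1-\kappa)V_0+\kappa V_1$. At every transient state with $U_\kappa(i)>0$, define

$$r_\kappa(e):=\begin{cases}k(e)\,V_1(j)/U_\kappa(i),&e\in C,\\ k(e)\,U_\kappa(j)/U_\kappa(i),&e\notin C.\end{cases}$$

Decomposing paths by their first step shows that these rows sum to $1$. We choose $q^0:=r_\kappa$ with $\kappa=e^{-2B}$, and $q^1:=r_1$. Both matrices are positive on all arcs.

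Generate a trajectory as follows. Start with $r_0$. Switch to $q^0$ on the first visit to $S$, if this visit occurs before $C$ is activated. After the first step in $C$, use $q^1$. Call the resulting distribution $\nu$.

For critical $x$, telescoping gives $\nu(x)=k(x)/V_0(1)$ if there is no switch to $q^0$. If the switch occurs at $i\in S$, there is an additional factor $V_0(i)/U_\kappa(i)$. This factor is at least $1/2$, because $\kappa V_1(i)\le e^{-B}\le V_0(i)$. Thus $\mu\le(2/f)\,\nu$.

Under $\nu$, the steps of class $a\in\{0,1\}$ that leave a state of $S$ are drawn from $q^a$. So (2) gives

$$\sum_{i\in S}\big[D_0(i;q^0_i)+D_1(i;q^1_i)\big]\le\log(2/f).\tag{9}$$

*Step 4: Comparison with $J$.* We use $U_\kappa$ as a test function, in the manner of Donsker and Varadhan [5]. Let $\kappa\in\{e^{-2B},1\}$. Since $(t/p)^2=t/k$ and $V_1\ge U_\kappa$, every arc satisfies

$$2\log\frac{t(e)}{p(e)}\ \ge\ \log\frac{t(e)}{r_\kappa(e)}+\log\frac{U_\kappa(j)}{U_\kappa(i)}.\tag{10}$$

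Draw a trajectory from $T$, sum (10) over all steps after its first visit to $S$, and take expectations. By Proposition 2.1, the expected number of these steps leaving $i$ is at most $m(i)$, with equality for $i\in S$. Relative entropies of rows are nonnegative. Hence the left side contributes at most $2J$, and the first term on the right contributes at least $\sum_{i\in S}m(i)D(t_i\Vert r_{\kappa,i})$.

The last term telescopes. Its sum is at least $-3B$, since $U_\kappa(n)\ge e^{-2B}$ and $U_\kappa\le e^B$ on $S$. This loss occurs only if $S$ is visited. Under $T$, that event has probability at most $\Psi/\varepsilon$, because $h\ge\varepsilon$ on $S$. We conclude that

$$\sum_{i\in S}m(i)D(t_i\Vert q_i^a)\le2J+\frac{3B\Psi}\varepsilon\qquad(a=0,1).\tag{11}$$

*Step 5: The upper bound on $X$.* A state outside $S$ with $h(i)\ge\varepsilon$ has $m_0(i)=0$ or $m_1(i)=0$, by the definition of the classes. For such a state, $X_i\le I_i/2$. On $S$ we apply (7). With (3), (9) and (11), this yields

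$$X\le\Big(1+\frac\varepsilon2\Big)\left(I+2J+\frac{3B\Psi}\varepsilon+\frac{\log(2/f)}\varepsilon\right).$$

Here $I+2J\le2\ell$, and the last two terms are $O(\ell^{2/3})$. Hence $X\le2\ell\,(1+O(\varepsilon))$, and (8) gives $\Psi\ge(1-O(\varepsilon))/\ell$. □

## 5 Examples attaining the bounds

To obtain examples whose optimum is known exactly, we choose $\mu$ first and derive the operational chain from it.

**Proposition 5.1.** Suppose that every arc lies on a critical trajectory, and that $c(x)=f$ for all critical $x$. Let $R$ be a stochastic matrix that is positive exactly on the arcs of the graph. Let $m$ be the expected activation counts of $R$ conditioned on activating $C$, and put $t(e):=m(e)/m(i)$. Then there is an operational chain $P$ on the same graph for which $T_{opt}=(t(e))$. It satisfies $p(x)\ge\sqrt{r(x)t(x)}$ for all trajectories $x$.

*Proof.* Let $W(i):=\sum_z\sqrt{r(z)t(z)}$, where $z$ runs over the paths from $i$ to $n$. Then $W(n)=1$, and $0<W(i)\le1$ by Cauchy–Schwarz. The numbers

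$$p(e):=\sqrt{r(e)t(e)}\ \frac{W(j)}{W(i)}$$

form a stochastic matrix, and $p(x)=\sqrt{r(x)t(x)}/W(1)$. Hence $k(x)=r(x)/W(1)^2$. It follows that $G(T)$ is finite and that $\mu$ is $R$ conditioned on activating $C$. Condition (1) holds by the definition of $t$. □

Our building block is the *ladder* $\Lambda(L,\rho)$, where $L\ge1$ and $0<\rho<1$. It can be read as a sequence of nested menus with one suspect operation in the innermost menu. It has transient states $1,\dots,L$, each with an upward and a downward arc.

- The upward arc leads from $i$ to $i+1$. At $L$ it is a loop, which is the only arc in $C$.
- The downward arc leads from $i$ to $i-1$. At $1$ it leads to termination.

The matrix $R$ gives the upward arc probability $\rho$ at state $1$, and probability $\rho/(1+\rho)$ at the other states.

A first-step calculation shows that $R$, started in $i$, activates the loop with probability $\rho^{L+1-i}$. Conditioned on this event, the outward part therefore moves up with probability $1$ at state $1$, and with probability $1/(1+\rho)$ elsewhere. The return part follows $R$.

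Let $a_i$ and $b_i$ be the expected numbers of upward steps from $i$ in the outward part and in the return part. Counting the crossings between $i$ and $i+1$ gives

$$a_L=1,\quad a_i=1+\rho\,a_{i+1},\qquad\qquad b_1=\frac\rho{1-\rho},\quad b_{i+1}=\rho\,(1+b_i).$$

The expected total number of upward steps from $i$ is thus

$$w_i=a_i+b_i=\frac{1+\rho-\rho^{L+1-i}}{1-\rho}.$$

The expected number of downward steps from $i$ is $w_{i-1}$, where $w_0:=1$. So the chain $T$ of Proposition 5.1 moves up with probability $w_i/(w_i+w_{i-1})$. By the gambler's ruin formula,

$$T[C]=\Big(\sum_{i=0}^L\frac1{w_i}\Big)^{-1}\le\frac{1+\rho}{1-\rho}\cdot\frac1{L+1}.\tag{12}$$

**Proposition 5.2.** Fix $0<f\le1$. Consider model (B) with failure probability $f$ on the arcs of $C$ and $0$ on all other arcs. (For $f=1$, this is also model (A).)

(i) For every $n\ge2$ and $\eta>0$, there is a usage model with $n$ states such that
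$$\Phi_{T_{opt}}/f=T_{opt}[C]\le(1+\eta)/n.$$

(ii) There is a sequence of usage models with $\ell\to\infty$ and
$$\Phi_{T_{opt}}/f=T_{opt}[C]=(1+o(1))/\ell.$$

*Proof.* For (i), apply Proposition 5.1 to $\Lambda(n-1,\rho)$ and let $\rho\to0$ in (12).

For (ii), let $L\to\infty$, and put $\rho:=\exp(-L^{-1/2})$ and $\rho':=\rho^L/L^2$. Take the two ladders $\Lambda(L,\rho)$ and $\Lambda(1,\rho')$ with a common absorbing state. Add an initial state from which $R$ enters each ladder with probability $1/2$. The set $C$ consists of the two loops. No trajectory activates both, so $c=f$ on all critical trajectories. Let $P$ be given by Proposition 5.1.

Conditioned on activating $C$, the chain $R$ enters the short ladder with probability $\rho'/(\rho'+\rho^L)=1/(L^2+1)$. Hence $T_{opt}$ does so as well. Inside each ladder, $T_{opt}$ has the transition probabilities computed above. By (12),

$$T_{opt}[C]\le\frac1{L^2+1}+\frac{1+\rho}{(1-\rho)(L+1)}=\frac{2+o(1)}{\sqrt L}.\tag{13}$$

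In particular, $\Phi_P\le\Phi_{T_{opt}}\to0$ by Proposition 2.2, so $\ell\to\infty$.

Let $x$ be the trajectory that enters the short ladder, takes its loop once and terminates. Under $T_{opt}$, this loop has probability $1/(2-\rho')$. Therefore $r(x)\sim\rho'/2$ and $t(x)\sim1/(4L^2)$. It follows that

$$\Phi_P\ge f\,p(x)\ge f\sqrt{r(x)t(x)}\sim\frac{f\,e^{-\sqrt L/2}}{\sqrt8\,L^2}.$$

Thus $\ell\le(1/2+o(1))\sqrt L$, and (13) gives $\ell\cdot T_{opt}[C]\le1+o(1)$. The reverse inequality is Proposition 4.2. □

**Remark 1.** The two ladders have different roles. The short one keeps the operational detection probability comparatively large. The long one accounts for almost all of $G$, so it attracts almost all test cases. Only a fraction of about $1/\ell$ of these reach its suspect operation.

## 6 Background failure probabilities

If every arc has a positive failure probability, then $T_{opt}[C]=1$ trivially. The relevant question is then how often $T_{opt}$ activates a subset $F\subseteq C$ of especially error-prone operations. Write $\Phi_P=\Phi_1+\Phi_0$, where $\Phi_1$ is the sum of $p(x)c(x)$ over the trajectories that activate $F$.

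**Proposition 6.1.** Suppose that $\Phi_1>0$ and $\Phi_0\le\Phi_1^{2+\delta}$ for some $0<\delta\le1$. Then

$$T_{opt}[F]\ge\max\left\{\frac\delta{2n},\ \frac{\delta^2}{4+8\ell}\right\}.$$

*Proof.* By Propositions 2.3, 3.1 and 3.2, it suffices to show that $\alpha:=\mu[F]$ is at least $\delta/2$. We have $\alpha>0$, and we may assume $\alpha<1/2$. Then $\Phi_0>0$ and $\Phi_1<1$.

Applying Cauchy–Schwarz as in Proposition 2.2, but only to the trajectories that activate $F$, gives $\alpha G\ge\Phi_1^2$. Hence also $(1-\alpha)G\ge\Phi_1^2$.

The sum of $\mu(x)t(x)/p(x)$ over these trajectories is $\Phi_1/G$, and its sum over the others is $\Phi_0/G$. Jensen's inequality on each of the two sets yields

$$0\le J=E_\mu\log\frac tp\le\alpha\log\frac{\Phi_1}{\alpha G}+(1-\alpha)\log\frac{\Phi_0}{(1-\alpha)G}\le\big(\alpha-(1-\alpha)\delta\big)\log\frac1{\Phi_1}.$$

Therefore $\alpha\ge(1-\alpha)\delta\ge\delta/2$. □

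**Remark 2.** The exponent $2+\delta$ cannot be replaced by $2-\delta$. Take two arc-disjoint paths with operational probabilities $z$ and $1-z$, and with failure probabilities $1$ and $z^{2-\delta}$. Let $F$ consist of the failing arc of the first path. Then $\Phi_1=z$ and $\Phi_0\le\Phi_1^{2-\delta}$. On such a graph every distribution on the two paths is Markovian, so $t(x)$ is proportional to $p(x)\sqrt{c(x)}$ ([7], eq. (17)). As $z\to0$, this gives $T_{opt}[F]\sim z^{\delta/2}$, whereas $1/\ell\sim1/\log(1/z)$.
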